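# Transformers Can Attain the Exact Limit of Multiclass In-Context Classification: Capacity Governs Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples are needed for multiclass in-context classification in the spectral model of Yoon and Yun [2026], where $K$ class centers in $\mathbb R^d$ have prescribed singular values. We define a capacity from the roots of one explicit polynomial. For spectra of every shape and all $d\ge K$, under a bound on the overall signal strength, the optimal accuracy jumps from zero to one when this capacity crosses $\log K$. A linear transformer of logarithmic depth attains the threshold with weights that do not depend on the spectrum.

The threshold reverses the role of isotropy suggested by one-layer analyses. For flat spectra of fixed energy in high dimension, the optimal number of examples is proportional to the stable rank once that rank is much larger than $\log K$. The rate previously regarded as near-optimal can therefore be beaten by a polynomial factor. Finally, we show that linear transformers of fixed depth can need polynomially many examples per class where a constant number suffices.

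## 1 Introduction

In-context learning (**ICL**) is the ability of a model to solve a new task from labeled examples in its prompt. A basic theoretical question is whether transformers use those examples as efficiently as any learner could. For binary Gaussian mixtures, one layer of linear attention is nearly optimal [Magen and Vardi, 2025].

With many classes, the geometry of the class centers also matters. Yoon and Yun [2026] model it by fixing the singular values $\Lambda$ of the class-center matrix and drawing its singular vectors at random. Write $\Delta^2=\|\Lambda\|_F^2/K$. They prove that a trained one-layer model succeeds with $\tilde O(d/\Delta^4)$ examples per class when the stable rank and the signal are large enough. They conclude that isotropy helps and that this rate is nearly optimal.

This leaves open whether those conclusions describe the task or the one-layer model. One layer scores a class through that class's own sample mean. Anisotropic centers, however, share directions, so the examples of each class carry information about all the others. We quantify that information exactly.

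**Our Contributions.**

- We prove an all-or-nothing threshold, with the sharp constant, for spectra of every shape. Below it, every classifier fails. Above it, a linear transformer that does not know the spectrum succeeds (Theorem 3.1).
- We evaluate the threshold for flat spectra of stable rank $q\ge\log K$. In high dimension it is $dq^2(K^{2/q}-1)/(K\Delta^4)$ examples per class. Within this family, isotropy is the hardest geometry, and the easiest has stable rank about $1.26\log K$ (Corollary 3.4).
- We prove that linear transformers of fixed depth cannot attain the threshold, whatever their width and weights (Theorem 3.5).

### 1.1 Related Work

**Theory of ICL.** Frei and Vardi [2025], Magen and Vardi [2025] and Rysmakhanov et al. [2026] analyze binary classification by one attention layer. Shen et al. [2025] and Yoon and Yun [2026] treat several classes. Deep linear attention is known to run Newton-type iterations [Giannou et al., 2024] and to compute polynomials whose degree is exponential in the depth [Li et al., 2025]. We use both observations.

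**Classification with many classes.** Giraud and Verzelen [2019] identify the signal-to-noise ratio behind the rate $d/\Delta^4$. Abramovich and Pensky [2019] show that many classes can help when their centers share a sparse support. Our decoding arguments follow the information-density method of channel coding [Verdú and Han, 1994]. The examples play the role of pilot symbols in a multi-antenna channel [Hassibi and Hochwald, 2003].

**Matrix denoising.** Troiani et al. [2022] and Pourkamali and Macris [2024] study optimal denoising of rotationally invariant rectangular matrices. They work with $d\asymp K$ and a limiting spectrum, and obtain the error to leading order. The classification threshold is decided by a recovered energy of order $K\log K$, which can be invisible at that order. We therefore prove finite-size estimates that are uniform in rank and aspect ratio. Our polynomial is a rectangular finite free convolution [Gribinski and Marcus, 2022]. The differential equation for its roots is known from frozen Bessel processes [Andraus and Voit, 2019, Voit, 2023].

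## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The vector $s(A)$ lists the singular values of $A$ in decreasing order. The stable rank is $\|A\|_F^2/\|A\|^2$. Logarithms are natural, and $\phi$ is the standard Gaussian density in any dimension.

### 2.1 In-context Multiclass Classification

We use the balanced task distribution of Yoon and Yun [2026].

**Definition 2.1.** *Fix $K\le d$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_K)\in\mathbb R^{K\times d}$ with $\lambda_1\ge\dots\ge\lambda_K\ge0$.*

1. *Draw independent Haar matrices $U\in\mathbb O(K)$ and $V\in\mathbb O(d)$. The class centers $\mu_k$ are the rows of $M=U\Lambda V^\top$.*
2. *The prompt contains $S$ independent labeled samples from $\mathcal N(\mu_k,I_d)$ for each $k$.*
3. *The query is $x\sim\mathcal N(\mu_{k^\star},I_d)$, with $k^\star$ uniform on $[K]$.*

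*The accuracy of a classifier is the probability that it outputs $k^\star$.*

Let $n=KS$. Each column of $E\in\mathbb R^{(d+K)\times(n+1)}$ holds an input and its one-hot label. The query comes last, with label zero. A *linear transformer of depth $L$* applies an affine embedding to each column to obtain $E_0$, and then computes

$$E_{\ell+1}=E_\ell+\frac1n\sum_{j}W^V_{\ell,j}\,E_\ell\,\mathrm{diag}(1,\dots,1,0)\,E_\ell^\top\,W^{KQ}_{\ell,j}\,E_\ell ,$$

where $j$ indexes the heads. The $K$ logits are a linear function of the last column of $E_L$. The largest logit is predicted, with ties broken by index.

### 2.2 The Capacity of a Spectrum

Let $\mathcal L=x\,\partial_x^2+(d-K+1)\,\partial_x$, and define

$$p_S(x)=\sum_{j=0}^K\frac{(-\mathcal L)^j}{j!}\prod_{i=1}^K(x-S\lambda_i^2).$$

The roots of $p_S$ are real and nonnegative (Lemma A.1). Let $\rho_1(S)\ge\dots\ge\rho_K(S)$ be their square roots.

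**Definition 2.2.** *For $0<S_0<S_1$, the capacity is*

$$\mathcal C_\Lambda(S_0,S_1)=\frac12\sum_{i=1}^K\log(1+\xi_i^2),\qquad \xi_i=\frac{\rho_i(S_1)-\rho_i(S_0)}{\sqrt K\,(\sqrt{S_1}-\sqrt{S_0})}.$$

Thus $\xi_i$ is the speed at which the $i$-th root moves as the prompt grows.

### 2.3 Assumptions

**Assumption 2.3.** *The mean squared norm of the centers, $\Delta^2=\|\Lambda\|_F^2/K$, is at most $\sqrt d\,\log K$.*

This restricts only the overall scale. It holds whenever the rate $d/\Delta^4$ is at least one example per class. We assume nothing about the rank, the stable rank, the spectral gaps or the ratio $d/K$.

## 3 Main Results

### 3.1 Transformers Attain the Exact Threshold for Every Spectrum

**Theorem 3.1.** *For every $\epsilon\in(0,\frac12)$ there is $K_\epsilon$ such that the following holds. Let $d\ge K\ge K_\epsilon$, let $S_0\ge K_\epsilon$ and $S_1\in[(1+\epsilon)S_0,\,2S_0]$ be integers, and let $\Lambda$ satisfy Assumption 2.3.*

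*(a) If $\mathcal C_\Lambda(S_0,S_1)\le(1-\epsilon)\log K$, then every classifier given $S<S_0$ examples per class has accuracy at most $\epsilon$, even if it knows $\Lambda$.*

*(b) If $\mathcal C_\Lambda(S_0,S_1)\ge(1+\epsilon)\log K$, then the linear transformer $\mathsf{TF}_{K,d,S}$ of Appendix D, given $S=S_1+1$ examples per class, has accuracy at least $1-\epsilon$.*

*This transformer has width $O(d)$, depth $O(\log(dS))$ and $O(1)$ heads per layer. Its weights do not depend on $\Lambda$. One block of its embedding is a standard Gaussian matrix, and the accuracy is averaged over that block.*

The same number decides both parts, and $S_1/S_0$ can be arbitrarily close to one. Knowing the spectrum, or having unlimited computation, therefore does not move the threshold. Empirical risk minimization also reaches it.

**Corollary 3.2** (Pretraining)**.** *Draw $\Lambda$ from any distribution on spectra satisfying the hypotheses of Theorem 3.1(b). Minimize the classification error over all weights of the architecture of $\mathsf{TF}_{K,d,S}$, using $B\ge Cd^2\log^2(dS)/\epsilon^2$ independent tasks, where $C$ is an absolute constant. The expected test error of the minimizer is at most $2\epsilon$.*

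### 3.2 Anisotropy Lowers the Sample Complexity

For long prompts the capacity has a closed form. Set

$$\mathcal C^\circ_\Lambda(S)=\frac12\sum_{i=1}^K\log\Big(1+\frac{S\lambda_i^4}{K(d+S\lambda_i^2)}\Big).$$

**Proposition 3.3.** *If $\Lambda$ has rank $q\ge1$ and $(1+\epsilon)S_0\le S_1\le2S_0$, then*

$$\sqrt{\mathcal C^\circ_\Lambda(S_0)}-C_\epsilon\sqrt{q/S_0}\ \le\ \sqrt{\mathcal C_\Lambda(S_0,S_1)}\ \le\ \sqrt{\mathcal C^\circ_\Lambda(S_1)}+C_\epsilon\sqrt{q/S_0}.$$

So the threshold is $\mathcal C^\circ_\Lambda(S)=\log K$ whenever $S\log K\gg q$. For shorter prompts, signal directions can be buried in the noise spectrum, and Theorem 3.1 applies with Definition 2.2.

**Corollary 3.4** (In-context sample complexity)**.** *Let $\Lambda$ have $q$ equal nonzero singular values, with $\log K\le q\le K$. Suppose that $K\to\infty$, $\Delta^2/\log K\to\infty$ and $K\Delta^4=o(d\log^2K)$. Put*

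$$S^\star=\frac{d}{K\Delta^4}\,q^2\big(K^{2/q}-1\big),$$

*and fix $\epsilon\in(0,\frac12)$. With $S\le(1-\epsilon)S^\star$, the accuracy of every classifier tends to $0$. With $S=\lceil(1+\epsilon)S^\star\rceil$, the accuracy of $\mathsf{TF}_{K,d,S}$ tends to $1$.*

For $q\gg\log K$ this reads

$$S^\star\sim\frac qK\cdot\frac{2d\log K}{\Delta^4}.$$

The sample complexity grows linearly with the stable rank and is largest for isotropic centers. The minimum occurs at $q\approx1.26\log K$. There the whole prompt has length $KS^\star\approx6.18\,d\log^2K/\Delta^4$, which is only polylogarithmic in the number of classes.

The corollary also shows that the lower bound $S=\Omega(d/\Delta^4)$ in Proposition A.2 of Yoon and Yun [2026] fails for anisotropic spectra. Take $d=K^3$, $\Delta^2=\sqrt K$ and $q=\lceil K^{2/3}\rceil$. This meets the geometric conditions of their Corollary 3.2, and $d/\Delta^4=K^2$. Yet $S^\star\sim2K^{5/3}\log K$. Their argument uses only the distance between centers, so it omits the information shared between classes. Their upper bounds are unaffected.

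### 3.3 Depth Is Necessary

**Theorem 3.5.** *Let $d=K$, and let $\Lambda_0$ have $q=\lceil4\log K\rceil$ nonzero singular values, all equal to $\sqrt K$. Consider the spectra $\theta\Lambda_0$ with $\theta\in[1,2]$. There are absolute constants $S_\star,c>0$ such that, for all large $K$:*

*(a) $\mathsf{TF}_{K,K,S_\star}$ has accuracy at least $0.99$ for every $\theta$.*

*(b) If a linear transformer of depth $L$, with any width, heads and weights, has accuracy at least $2/3$ on average over uniform $\theta\in[1,2]$, then*

$$S\ \ge\ K^{c\,3^{-L}}/\log K .$$

A fixed depth thus needs polynomially many examples per class. Using only a constant number requires $L\ge(1-o(1))\log_3\log K$.

## 4 Proof Sketch

The scaled class means $Y_S=\sqrt S\,M+Z$ are sufficient for $M$. We first relate the posterior mean of $M$ to the motion of the singular values of $Y_S$.

The posterior mean is the gradient of a convex, rotationally invariant function. It therefore has the singular vectors of $Y_S$, with coefficients in decreasing order. Von Neumann's trace inequality then bounds its norm by the speed of $s(Y_S)$. Separately, the inequality $u+1/u\ge2$ shows that $s(Y_S)$ is within $\sqrt{2K}$ of $\rho(S)$ in mean square. Writing $m(S)^2=\frac1K\mathbb E\|\mathbb E[M\mid Y_S]\|_F^2$, we obtain, with no assumption on $\Lambda$,

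$$m(S_0)-\frac{\sqrt8}{\sqrt{S_1}-\sqrt{S_0}}\ \le\ \|\xi\|\ \le\ m(S_1)+\frac{\sqrt8}{\sqrt{S_1}-\sqrt{S_0}}.\tag{1}$$

The query then resembles one of $K$ random codewords sent through parallel Gaussian channels with gains $\xi_i$. To prove this, we split the spectrum into a head and a tail at a scale that carries little capacity. Perturbation theory controls the head, and the argument behind (1) controls the tail.

For the converse, we first discard the part of the query that is uninformative by symmetry. We then reveal the head of $M$ and bound the remaining likelihood ratio by a filtering identity. The order matters, because revealing the head first would make the discarded part informative.

For achievability, one example per class is enough to estimate the best coefficient for each singular direction of the remaining data. Linear attention computes these coefficients by repeated squaring.

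## 5 Conclusion and Future Directions

We located the statistical threshold of multiclass in-context classification in the spectral model and showed that deep linear attention attains it. The threshold is governed by a log-determinant capacity. Concentrating the centers in fewer directions makes them easier to learn, until too few directions remain to separate $K$ classes.

Our results require $K$ and $S$ to exceed a constant, and they do not describe the window $(1\pm\epsilon)\log K$. Corollary 3.2 concerns a global minimizer, and we do not prove that gradient descent finds one. The optimal depth lies between order $\log\log K$ and order $\log(dS)$. The exact threshold under label imbalance remains open, since unequal counts break the rotational symmetry that we use.

## A Singular Values of the Noisy Class-Center Matrix

Throughout, $Z$ is a standard Gaussian $K\times d$ matrix independent of $M$. We put

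$$Y(\gamma)=\gamma M+Z,\qquad \gamma_j=\sqrt{S_j},\qquad h=\sqrt K(\gamma_1-\gamma_0).$$

Constants $C$ may depend on $\epsilon$. We write a singular value decomposition as $Y=\hat U\,\mathrm{diag}(s(Y))\,\hat V^\top$, where $\hat V\in\mathbb R^{d\times K}$ is chosen as a function of $Y^\top Y$. A vector is *ordered* if its entries are nonnegative and nonincreasing.

We use four elementary facts. First, von Neumann's trace inequality gives, for ordered $w$ and any $Y'$,

$$\sum_iw_i\,\hat u_i^\top(Y'-Y)\hat v_i\le\langle w,\,s(Y')-s(Y)\rangle.\tag{2}$$

Second, let $\kappa$ clip each entry of a vector to an interval $\mathcal I$. If $Y-Y'$ has rank at most $j$, then

$$\|\kappa(s(Y))-\kappa(s(Y'))\|\le\sqrt j\,|\mathcal I|.\tag{3}$$

Indeed, the counting functions of the two spectra differ by at most $j$. The clipped vectors are thus within $j|\mathcal I|$ in $\ell_1$ and within $|\mathcal I|$ in $\ell_\infty$.

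Third, if $\omega$ is uniform on the sphere of radius $\sqrt K$ in $\mathbb R^K$, then

$$\mathbb E\,\omega^\top B\omega=\mathrm{Tr}\,B,\qquad \mathrm{Var}(\omega^\top B\omega)\le2\|B\|_F^2.\tag{4}$$

Fourth, the function $F(v)=\big(\sum_i\log(1+v_i^2)\big)^{1/2}$ is $1$-Lipschitz and increasing in each $|v_i|$. Note that $2\,\mathcal C_\Lambda(S_0,S_1)=F(\xi)^2$.

**Lemma A.1.** *The roots of $p_S$ are real and nonnegative, and $\mathbb E\|s(Y(\sqrt S))-\rho(S)\|^2\le2K$.*

*Proof.* By continuity, we may assume that the $\lambda_i$ are distinct and positive. By invariance, we may replace the signal by $X=\sqrt S\Lambda$. On the chamber $v_1>\dots>v_K>0$, define

$$J_m(v)=m\sum_i\log v_i+\sum_{i<j}\big[\log(v_i-v_j)+\log(v_i+v_j)\big].$$

Solve $\dot v=\frac12\nabla J_{d-K+1}(v)$ from $v(0)=s(X)$. Along the solution, $J_{d-K+1}$ increases and $\|v(u)\|^2=\|X\|_F^2+Kdu$. So the solution stays in a compact part of the chamber for $u\in[0,1]$.

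The numbers $x_i=v_i^2$ satisfy $\dot x_i=d-K+1+\sum_{j\ne i}2x_i/(x_i-x_j)$. Hence $P_u(x)=\prod_i(x-x_i(u))$ satisfies $\partial_uP_u=-\mathcal LP_u$, because both sides have degree below $K$ and agree at every $x_i$. Therefore $P_1=p_S$ and $v(1)=\rho(S)$.

The Jacobian of the singular value decomposition is proportional to $e^{J_{d-K}(s)}$. Where the singular values are distinct and positive, the Laplacian of $Y\mapsto s_i(Y)$ equals $\partial_iJ_{d-K}(s)$. For ordered $v$, the function $Y\mapsto\langle v,s(Y)\rangle$ is convex, so its distributional Laplacian dominates this pointwise one. With $s=s(X+\sqrt uZ)$, the heat equation gives

$$\frac{d}{du}\mathbb E\langle v,s\rangle\ge\frac12\,\mathbb E\big[\langle v,\nabla J_{d-K}(s)\rangle+\langle s,\nabla J_{d-K}(v)\rangle\big].$$

Here we dropped the nonnegative term $\frac12\sum_is_i/v_i$.

Counting multiplicity, $J_{d-K}$ is a sum of $K(d-1)$ logarithms of positive linear forms $\alpha$. Each contributes $\alpha(v)/\alpha(s)+\alpha(s)/\alpha(v)\ge2$ to the bracket. At $u=1$ we get $\mathbb E\langle v,s\rangle\ge\|X\|_F^2+K(d-1)$. Since $\mathbb E\|s\|^2=\|v\|^2=\|X\|_F^2+Kd$, the claim follows. □

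Let $V_K$ consist of the first $K$ columns of $V$, and set

$$\Theta=\sqrt K+\|ZV_K\|+\max_i|s_i(Z)-\sqrt d|.$$

The singular values of $Z$ lie within $\sqrt K+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ [Davidson and Szarek, 2001]. Applying this also to $ZV_K$ gives $\mathbb E\Theta^2\le CK$.

**Lemma A.2.** *Let $X=UDV^\top$ with $D$ diagonal, and let $Y=X+Z$. Put $x_i=s_i(X)$ and $n_i=\sqrt{d+x_i^2}$. Then*

$$\max_i|s_i(Y)-n_i|\le C\Theta,\qquad \|\hat U^\top X\hat V-\mathrm{diag}(x_i^2/n_i)\|\le C\Theta.$$

*Proof.* If $\Theta\ge\sqrt d/4$, then $\|Z\|\le5\Theta$, and the numbers $x_i$, $n_i$, $x_i^2/n_i$ differ by at most $\sqrt d\le4\Theta$. Both claims follow.

Suppose that $\Theta<\sqrt d/4$. Replace the singular values of $Z(I-V_KV_K^\top)$ by $\sqrt d$, and call the result $Z'$. Then $\|Z-Z'\|\le2\Theta$, $Z'Z'^\top=dI$ and $Z'X^\top=0$. So $X+Z'$ has singular values $n_i$. Weyl's inequality gives the first claim, and also $s_K(Y)\ge\sqrt d/2$.

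Put $\Sigma=\mathrm{diag}(s(Y))$. Since $\hat V=Y^\top\hat U\Sigma^{-1}$,

$$Z\hat V=d\,\hat U\Sigma^{-1}+(ZZ^\top-dI)\hat U\Sigma^{-1}+ZV_KV_K^\top\big(\hat V-Z^\top\hat U\Sigma^{-1}\big).$$

The last two terms have norm at most $C\Theta$. Thus $\hat U^\top X\hat V$ is within $C\Theta$ of $\Sigma-d\Sigma^{-1}$. The map $s\mapsto s-d/s$ is $5$-Lipschitz for $s\ge\sqrt d/2$ and sends $n_i$ to $x_i^2/n_i$. □

Define

$$a_i(\gamma)=\frac{\gamma\lambda_i^2}{\sqrt{K(d+\gamma^2\lambda_i^2)}}=\frac1{\sqrt K}\,\frac{d}{d\gamma}\sqrt{d+\gamma^2\lambda_i^2}.$$

This increases with $\gamma$ and with $\lambda_i$, and $a_i(\gamma_1)\le\sqrt2\,a_i(\gamma_0)$. Lemmas A.1 and A.2 give the deterministic bounds

$$\Big|\rho_i(S)-\sqrt{d+S\lambda_i^2}\Big|\le C\sqrt K,\qquad a_i(\gamma_0)-\frac C{\gamma_0}\le\xi_i\le a_i(\gamma_1)+\frac C{\gamma_0}.\tag{5}$$

**Lemma A.3.** *Let $D=\big(s(Y(\gamma_1))-s(Y(\gamma_0))\big)/(\gamma_1-\gamma_0)$ and $Y=Y(\gamma_0)$. Then $\mathbb E[M\mid Y]=\hat U\,\mathrm{diag}(\beta)\,\hat V^\top$ with $\beta$ ordered, and*

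$$\|\beta\|\le\mathbb E[\|D\|\mid Y],\qquad \beta_1\le\mathbb E[D_1\mid Y].$$

*Moreover, $\mathbb ED$ is the average of $\mathbb E\beta(\gamma)$ over $\gamma\in[\gamma_0,\gamma_1]$, where $\beta(\gamma)$ is defined in the same way from $Y(\gamma)$. In particular, $\mathbb ED$ is ordered.*

*Proof.* Since $\|M\|_F$ is constant, $\gamma_0\mathbb E[M\mid Y]$ is the gradient of $\Psi(Y)=\log\mathbb E_M e^{\gamma_0\langle M,Y\rangle}$. This function is convex and invariant under rotations on both sides. Invariance under sign changes makes its gradient at a diagonal matrix diagonal, which gives the stated form.

The restriction of $\Psi$ to diagonal matrices is convex and invariant under signed permutations. Monotonicity of its gradient gives $(\beta_i-\beta_j)(s_i-s_j)\ge0$ and $\beta_is_i\ge0$. So $\beta$ is ordered almost surely.

Apply (2) with $Y'=Y(\gamma_1)$ and condition on $Y$. This gives $\langle w,\beta\rangle\le\langle w,\mathbb E[D\mid Y]\rangle$ for every ordered $w$ that is a function of $Y$. Take $w=\beta$ and $w=e_1$. The last claim follows by integrating $\frac{d}{d\gamma}s_i(Y(\gamma))=\hat u_i^\top M\hat v_i$. □

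Inequality (1) follows. Indeed, $D/\sqrt K$ is within $\sqrt8/(\gamma_1-\gamma_0)$ of $\xi$ in $L^2$ by Lemma A.1, and $m$ is nondecreasing.

## B Auxiliary Lemmas

It suffices to prove Theorem 3.1 along an arbitrary sequence of instances with $\epsilon$ fixed and $K,S_0\to\infty$. In Appendices B–D, limits refer to such a sequence, and $O_P,o_P$ denote bounds in probability. Write $\mathcal C=\mathcal C_\Lambda(S_0,S_1)$ and $\tau=\max(\mathcal C,\log K)$.

### B.1 Splitting the Spectrum

Let $r(t)$ be the number of indices with $a_i(\gamma_1)>t$. By (5), $a_i(\gamma_1)>\gamma_0^{-1/2}$ eventually implies $\xi_i\ge a_i(\gamma_1)/2$. Hence

$$\int_{\gamma_0^{-1/2}}^{\gamma_0^{-1/4}}r(t)\,t^2\,\frac{dt}t\le C\sum_i\min(\xi_i^2,1)\le C\tau .$$

The measure $dt/t$ has mass $\frac14\log\gamma_0$ on this interval. We can therefore fix $t$ and $r=r(t)$ with

$$t\to0,\qquad \gamma_0t\to\infty,\qquad rt^2=o(\tau).\tag{6}$$

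The *head* consists of the indices $i\le r$, and the *tail* of the others. Either may be empty. We decompose vectors as $v=v_{\rm H}+v_{\rm T}$, and likewise $M=M_{\rm H}+M_{\rm T}$ with $M_{\rm H}=U\Lambda_{\rm H}V^\top$.

Let $\mathcal I$ be the interval with center $\sqrt d$ and radius $2\gamma_1t\sqrt K$. For $i>r$ and $\gamma\le\gamma_1$,

$$0\le\sqrt{d+\gamma^2\lambda_i^2}-\sqrt d\le\gamma_1t\sqrt K.\tag{7}$$

By (5), tail indices eventually satisfy $\rho_i(S_0),\rho_i(S_1)\in\mathcal I$ and $|\xi_i|\le2t$.

Suppose that $\tilde Y_j-Y(\gamma_j)$ has rank at most $2r$ for $j=0,1$. With $\kappa$ clipping to $\mathcal I$, Lemma A.1 and (3) give

$$\Big\|\frac{\kappa(s(\tilde Y_1))-\kappa(s(\tilde Y_0))}h-\xi_{\rm T}\Big\|\le C\sqrt r\,t+O_P(1/\gamma_0)=o_P(\sqrt\tau).\tag{8}$$

Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the first $r$ columns of $U$ and $V$. Given those columns, $\Pi Y(\gamma)\Pi'$ is an observation from the spectral model of size $(K-r)\times(d-r)$, with signal $M_{\rm T}$. Define

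$$\chi=\frac{s(\Pi Y(\gamma_1)\Pi')-s(\Pi Y(\gamma_0)\Pi')}h,\qquad w=\mathbb E\chi .$$

**Lemma B.1.** *The vector $w$ is ordered, and*

$$w_1=O(t),\qquad \|w-\xi_{\rm T}\|=o(\sqrt\tau),\qquad \mathbb E\|\chi-w\|^2=O(\gamma_0^{-2}).$$

*Consequently, $2\,\mathcal C=F(\xi_{\rm H})^2+\|w\|^2+o(\tau)$.*

*Proof.* Lemma A.3 shows that $w$ is ordered. Each singular value is $1$-Lipschitz in $Z$, so the Gaussian Poincaré inequality gives the variance bound.

By Lemma A.2 and (7), the singular values of $\gamma_jM_{\rm T}+Z$ lie within $\gamma_1t\sqrt K+C\Theta$ of $\sqrt d$. By interlacing, applying $\Pi$ keeps the top $K-r$ singular values in this range and makes the others zero. Applying $\Pi'$ then moves them by at most $\Theta$.

So, with probability tending to one, clipping to $\mathcal I$ does not change $\chi$. On that event $|\chi_1|\le Ct$, and (8) gives $\|\chi-\xi_{\rm T}\|=o_P(\sqrt\tau)$. The variance bound transfers both estimates to the deterministic vector $w$. Finally, $F(\xi_{\rm T})^2=(1+o(1))\|\xi_{\rm T}\|^2$, because $|\xi_i|\le2t$ on the tail. □

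### B.2 Information Density

For $b\in\mathbb R^j$ with $j\le K$, let $Q_b$ be the density of $\mathcal N(0,I+\mathrm{diag}(b)^2)$. Put

$$\mathcal C_b=\tfrac12F(b)^2,\qquad \iota_b(\omega,y)=\log\frac{\phi(y-b\circ\omega)}{Q_b(y)},$$

where $b\circ\omega$ uses the first $j$ coordinates of $\omega$.

**Lemma B.2.** *Let $\omega$ be as in (4), and let $z\sim\mathcal N(0,I_j)$ be independent of it. Fix $R\in\mathbb R^{K\times j}$ with $\|R\|\le1$, and set $y=b\circ\omega+R^\top\omega+z$. Then*

$$\mathbb E|\iota_b(\omega,y)-\mathcal C_b|\le C\sqrt{\mathcal C_b}\,\Big(1+\big(\textstyle\sum_iR_{ii}^2\big)^{1/2}\Big)+C\|R\|\,\mathcal C_b.$$

*Proof.* Put $v=R^\top\omega+z$, $\pi_i=b_i^2/(1+b_i^2)$ and $\sigma_i=b_i/(1+b_i^2)$. Then $\sum_i\sigma_i^2\le\sum_i\pi_i\le2\mathcal C_b$, and

$$2(\iota_b-\mathcal C_b)=\sum_i\pi_i(\omega_i^2-z_i^2)+2\sum_i\sigma_i\omega_iz_i+\sum_i\pi_i(z_i^2-v_i^2)+2\sum_i\sigma_i\omega_i(R^\top\omega)_i.$$

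The first two sums are centered and have variance $O(\mathcal C_b)$. The third has expected absolute value at most $3\|R\|\sum_i\pi_i$. By (4), the fourth has mean $\sum_i\sigma_iR_{ii}$ and variance $O(\mathcal C_b)$. The Cauchy–Schwarz inequality completes the proof. □

## C Proof of Theorem 3.1(a)

Here $\tau=\log K$. Examples can be discarded, so we take $S=S_0-1$. The prompt reduces to the sufficient statistic $Y=\sqrt S\,M+Z$. Write $x=\mu_{k^\star}+z$.

**Reduction.** Let $\hat V_{\rm H}$ consist of the first $r$ columns of $\hat V$, and $\hat V_{\rm T}$ of the others. Set $y_{\rm H}=\hat V_{\rm H}^\top x$ and $y_{\rm T}=\hat V_{\rm T}^\top x$, with the following conventions.

- If $d\le2K$, append an orthonormal basis of $\ker Y$ to $\hat V_{\rm T}$, and omit $\nu$ below.
- If $d>2K$, also record $\nu=\|x-\hat V\hat V^\top x\|$.

The posterior of $M$ given $Y$ is invariant under right rotations that fix the row space of $Y$ pointwise. So the Bayes classifier depends only on $(Y,y_{\rm H},y_{\rm T},\nu)$.

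We now also reveal the first $r$ columns of $U$ and $V$. Let $\mathcal F$ be generated by these columns and $Y$. Let $p_k$ be the density of $(y_{\rm H},y_{\rm T},\nu)$ given $\mathcal F$ and $k^\star=k$. For any $\mathcal F$-measurable density $Q$, summing over the decision regions gives

$$\text{accuracy}\le\mathbb P\Big(\log\frac{p_{k^\star}}Q>\big(1-\tfrac\epsilon2\big)\log K\Big)+K^{-\epsilon/2}.\tag{9}$$

Take $Q=Q_b(y_{\rm H})\,\phi(y_{\rm T})\,Q'(\nu)$. Here $b=(a_i(\sqrt S))_{i\le r}$, and $Q'$ is the unit Cauchy density centered at $\sqrt{d-K}$.

Given also $M$, the three observations are independent. The density of $\nu$ is then bounded by an absolute constant, since a noncentral chi law is a Poisson mixture of central chi laws. Moreover,

$$\mathbb E\,\frac{p_{k^\star}(y_{\rm H},\nu\mid y_{\rm T})}{p_{k^\star}(y_{\rm H},\nu\mid y_{\rm T},M)}\le1 .$$

With $z_{\rm H}=\hat V_{\rm H}^\top z$, Markov's inequality yields

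$$\log\frac{p_{k^\star}}Q\le\log\frac{\phi(z_{\rm H})}{Q_b(y_{\rm H})}+\log\frac{p_{k^\star}(y_{\rm T})}{\phi(y_{\rm T})}-\log Q'(\nu)+O_P(1).\tag{10}$$

**The norm.** We have $\mathbb E|\nu^2-(d-K)|\le\Delta^2+2\Delta+\sqrt{2d}$. Since $d-K\ge d/2$, Assumption 2.3 gives $\mathbb E|\nu-\sqrt{d-K}|\le C\log K$. Thus $-\log Q'(\nu)=o_P(\tau)$.

**The head.** By left invariance, $\hat U$ is Haar and independent of $\hat U^\top M\hat V$. Put $\omega=\sqrt K\,\hat U^\top e_{k^\star}$. By Lemma A.2,

$$y_{\rm H}=b\circ\omega+R^\top\omega+z_{\rm H},$$

where $R$ is independent of $(\omega,z_{\rm H})$ and $\|R\|=O_P(1/\gamma_0)$. By (6), $\|R\|_F^2\le r\|R\|^2=o_P(\tau)$. By (5), $F(b)\le F(\xi_{\rm H})+C\sqrt r/\gamma_0$. Lemma B.2 therefore gives

$$\log\frac{\phi(z_{\rm H})}{Q_b(y_{\rm H})}=\iota_b(\omega,y_{\rm H})+\tfrac12\|R^\top\omega\|^2+\langle R^\top\omega,z_{\rm H}\rangle\le\tfrac12F(\xi_{\rm H})^2+o_P(\tau).$$

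**The tail.** Using an independent Brownian bridge, realize $y_{\rm T}$ as the endpoint of the process $y(u)=u\,\hat V_{\rm T}^\top\mu_{k^\star}+B_u$, $0\le u\le1$, with $B$ a Brownian motion. Let $\mathcal G_u$ be generated by $\mathcal F$, $k^\star$ and the path up to time $u$. Put $m_u=\mathbb E[\hat V_{\rm T}^\top\mu_{k^\star}\mid\mathcal G_u]$. The likelihood-ratio formula of Kailath [1969], valid for bounded signals, states that

$$\log\frac{p_{k^\star}(y_{\rm T})}{\phi(y_{\rm T})}=\int_0^1\langle m_u,d\tilde B_u\rangle+\frac12\int_0^1\|m_u\|^2\,du,\tag{11}$$

where $\tilde B$ is a $(\mathcal G_u)$-Brownian motion.

To bound $m_u$, regard $x$ as row $k^\star$ of a matrix $Y'=M+Z'$ that holds one extra example of every class. Then $(\sqrt S\,Y+Y')/\gamma_0$ is sufficient for $M$ and has the form $Y(\gamma_0)$. Hence $\hat M_{\rm T}=\mathbb E[M_{\rm T}\mid\mathcal F,Y']$ is the posterior mean in the reduced model of Lemma B.1. By the tower property, $m_u=\mathbb E[\bar m\mid\mathcal G_u]$, where

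$$\bar m=\hat V_{\rm T}^\top M_{\rm H}^\top e_{k^\star}+\hat V_{\rm T}^\top\hat M_{\rm T}^\top e_{k^\star}.$$

The matrix $M_{\rm H}$ is a rank-$r$ left projection of $M$. So Lemma A.2 gives

$$\|M_{\rm H}\hat V_{\rm T}\|_F\le\sqrt r\,\|M\hat V_{\rm T}\|\le\sqrt r\,\big(t\sqrt K+C\Theta/\gamma_0\big).\tag{12}$$

When $d\le2K$, we also used that $\sqrt S\,M=-Z$ on $\ker Y$ and $\|Z\|\le3\Theta$. As $k^\star$ is uniform, the first part of $\bar m$ has mean squared norm $O(rt^2)=o(\tau)$.

For the second part, let $\beta=s(\hat M_{\rm T})/\sqrt K$. The law of $\hat M_{\rm T}$ is left invariant. Given $\beta$, the norm $\|\hat M_{\rm T}^\top e_{k^\star}\|$ is therefore distributed as $\|\beta\circ\omega'\|$, with $\omega'$ uniform on the sphere of radius $\sqrt K$. By (4),

$$\mathbb E\big[(\|\beta\circ\omega'\|-\|\beta\|)^2\mid\beta\big]\le\frac{\mathrm{Var}(\|\beta\circ\omega'\|^2\mid\beta)}{\|\beta\|^2}\le2\beta_1^2 .$$

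Lemmas A.3 and B.1 give $\mathbb E\beta_1^2=o(1)$ and $\mathbb E(\|\beta\|-\|w\|)_+^2=o(1)$.

Altogether, $\|\bar m\|\le\|w\|+\eta$ for some $\eta\ge0$ with $\mathbb E\eta^2=o(\tau)$. Hence $\|m_u\|\le\|w\|+\mathbb E[\eta\mid\mathcal G_u]$. The stochastic integral in (11) has variance $O(\tau)$, so (11) is at most $\frac12\|w\|^2+o_P(\tau)$.

**Conclusion.** By Lemma B.1, the right side of (10) is at most $\mathcal C+o_P(\log K)$. Since $\mathcal C\le(1-\epsilon)\log K$, the bound (9) tends to zero. □

## D Proof of Theorem 3.1(b)

### D.1 A Classifier That Does Not Know the Spectrum

Let $\bar X$ be the matrix of class means, and let $G$ be an independent standard Gaussian $K\times d$ matrix. Recall that $S=S_1+1$, and set

$$Y_1=\gamma_1\bar X+G/\sqrt S,\qquad Y_2=\bar X-\gamma_1G/\sqrt S.$$

Computing covariances shows that $Y_1=\gamma_1M+Z_1$ and $Y_2=M+Z_2$, with $Z_1,Z_2$ independent and standard Gaussian. Using the singular vectors of $Y_1$, define

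$$\hat M=\sum_i(\hat u_i^\top Y_2\hat v_i)\,\hat u_i\hat v_i^\top,\qquad \text{score}_k=\langle\hat\mu_k,x\rangle-\tfrac12\|\hat\mu_k\|^2,\tag{13}$$

where the $\hat\mu_k$ are the rows of $\hat M$. Fitting eigenvalues on held-out data is due to Abadir et al. [2014] and Lam [2016]. For splitting by added Gaussian noise, see Rasines and Young [2023].

Put $A=\hat U^\top M\hat V/\sqrt K$, $g_i=A_{ii}$ and $b_i=\hat u_i^\top Y_2\hat v_i/\sqrt K$. Then $b-g\sim\mathcal N(0,I/K)$. In this appendix $\tau=\mathcal C$.

**Lemma D.1.** *$\mathcal C_b\ge(1-o_P(1))\,\mathcal C$.*

*Proof.* Since $\|b-g\|=O_P(1)$, it suffices to bound $F(g)$ from below. By Lemma A.2, $\max_i|g_i-a_i(\gamma_1)|=O_P(1/\gamma_0)$. Together with (5) and (6), this gives

$$F(g_{\rm H})\ge F(\xi_{\rm H})-o_P(\sqrt\tau),\qquad F(g_{\rm T})^2=(1-o_P(1))\|g_{\rm T}\|^2 .$$

By Lemma B.1, it remains to show that $\|g_{\rm T}\|^2\ge\|w\|^2-o_P(\tau)$. We may assume $r<K$. Put $\tilde g_i=\hat u_i^\top M_{\rm T}\hat v_i/\sqrt K$. We make three estimates.

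First, let $Y'=Y_1-(\gamma_1-\gamma_0)M_{\rm T}$ and $\tilde\chi=(s(Y_1)-s(Y'))/h$. By Lemma A.2, the head entries of $\tilde\chi$ are uniformly $O_P(1/\gamma_0)$. With probability tending to one, the tail singular values of both matrices lie in $\mathcal I$. So (8) gives $\|\tilde\chi-w\|=o_P(\sqrt\tau)$, and (2) gives

$$\langle w,\tilde g\rangle\ge\langle w,\tilde\chi\rangle=\|w\|^2-o_P(\tau).$$

Second, let $Y''=Y_1+\gamma_1M_{\rm T}$. The $i$-th singular value of its signal is at most $\gamma_1\max(\lambda_i,2\lambda_{r+1})$. Lemma A.2 and (7) give $s_i(Y'')-s_i(Y_1)\le4\gamma_1t\sqrt K+C\Theta$. Applying (2) with the ordered vector $w_{\rm H}$ yields $\langle w_{\rm H},\tilde g\rangle\le O_P(rt^2)=o_P(\tau)$.

Third, as in (12), $\|g_{\rm T}-\tilde g_{\rm T}\|\le\|M_{\rm H}\hat V_{\rm T}\|_F/\sqrt K=o_P(\sqrt\tau)$.

These estimates imply $\langle w,g_{\rm T}\rangle\ge\|w\|^2-o_P(\tau)$. Now use $\|g_{\rm T}\|^2\ge2\langle w,g_{\rm T}\rangle-\|w\|^2$. □

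**Lemma D.2.** *With probability tending to one, the score of $k^\star$ exceeds every other score by at least $1$.*

*Proof.* Put $\omega_k=\sqrt K\,\hat U^\top e_k$ and $y=\hat V^\top x$. Up to a term that does not depend on $k$, the score of class $k$ is $\iota_b(\omega_k,y)$. By left invariance, $\hat U$ is Haar and independent of $(A,b)$.

The matrix $R=A-\mathrm{diag}(b)$ satisfies $\|R\|=o_P(1)$ and $\sum_iR_{ii}^2=O_P(1)$. Lemma B.2, applied conditionally on $(A,b)$, gives

$$\iota_b(\omega_{k^\star},y)=(1+o_P(1))\,\mathcal C_b .$$

Now condition on $(b,k^\star,\omega_{k^\star},y)$, and put $e=\omega_{k^\star}/\sqrt K$. For $k\ne k^\star$, the vector $\omega_k$ is uniform on the sphere of radius $\sqrt K$ in $e^\perp$. We bound $\mathbb E\exp\iota_b(\omega_k,y)$.

For $\zeta\sim\mathcal N(0,I_K)$ we have $\mathbb E\exp\iota_b(\zeta,y)=1$. Tilting by this factor gives a Gaussian law with covariance $\Sigma=(I+\mathrm{diag}(b)^2)^{-1}$. The expectation we want is the ratio of the tilted and untilted densities of $(\langle\zeta,e\rangle,\|P_{e^\perp}\zeta\|^2)$ at $(0,K)$. The untilted density is at least $1/(C\sqrt K)$.

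Under the tilted law, $\langle\zeta,e\rangle$ has density at most $(e^\top\Sigma e)^{-1/2}$. By Jensen's inequality, this is at most $\exp\big(\frac12\sum_ie_i^2\log(1+b_i^2)\big)$. The exponent has mean $\mathcal C_b/K$ given $b$.

Given $\langle\zeta,e\rangle=0$, the tilted law is Gaussian on $e^\perp$, and its precision matrix is the compression of $\Sigma^{-1}$. Put $\sigma^2=\exp(-4\mathcal C_b/K)$. At least $K/2$ of the numbers $1+b_i^2$ are at most $\sigma^{-2}$. By interlacing, at least $K/2-1$ eigenvalues of the conditional covariance are at least $\sigma^2$. The characteristic function of $\|\zeta\|^2$ at $u$ thus has modulus at most $(1+4\sigma^4u^2)^{-(K-2)/8}$. By Fourier inversion, its density is at most $C/(\sigma^2\sqrt K)$.

Hence $\mathbb E\exp\iota_b(\omega_k,y)\le\exp O_P(1+\mathcal C_b/K)$. By Markov's inequality and a union bound, the conditional probability that the lemma fails is at most $K\exp(-(1-o_P(1))\mathcal C_b)$. This tends to zero in probability, by Lemma D.1 and $\mathcal C\ge(1+\epsilon)\log K$. □

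### D.2 Implementation by Linear Attention

By Lemma D.2, it suffices to compute the scores (13) with error $o(1)$. Put $N=dS$.

**A good event.** Assumption 2.3 gives $\|M\|_F\le d$. With probability tending to one, $\|Z_1\|_F\le2d$, and $\|Y_1\|_F$, $\|Y_2\|_F$ and $\|x\|$ are at most $N$. We claim that, with probability tending to one, also

$$s_i(Y_1)-s_{i+1}(Y_1)\ge N^{-3}\quad\text{for all }i\le K,\qquad\text{where }s_{K+1}=0 .$$

Given $M$, the density of $Y_1$ in singular value coordinates is proportional to $\exp(J_{d-K}(s)-\|Z_1\|_F^2/2)$. Increase $s_1,\dots,s_i$ by a common amount $u\le d^{-3/2}$. This does not decrease $J_{d-K}$. When $\|Z_1\|_F\le2d$, it increases $\|Z_1\|_F^2/2$ by at most $3$.

So the event $\{s_i-s_{i+1}<N^{-3},\ \|Z_1\|_F\le2d\}$ has $\lfloor N^3d^{-3/2}\rfloor$ disjoint translates, each at least $e^{-3}$ times as likely. Summing over $i$ bounds the failure probability by $Cd^{5/2}N^{-3}+o(1)\to0$. We work on this good event from now on.

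**Registers.** A *register* holding a matrix with $K$ columns is a block of coordinates in which every context token of class $k$ stores column $k$. The labels are a register holding $I_K$. The embedding supplies registers holding $G^\top$ and $\mathrm{diag}(1,\dots,K)$, and a constant coordinate.

Since the prompt is balanced, a head whose value, key and query read registers $B_1,B_2,B_3$ adds any chosen multiple of $B_1B_2^\top B_3$ to a register. Using $I_K$, a constant number of layers can therefore copy, erase, add and multiply registers, and transpose square ones. Complex matrices are stored as pairs.

A head that reads the input as value and the label as key and query produces $\bar X^\top$. Linear combinations then give $Y_1^\top$ and $Y_2^\top$.

**The polar factor.** Start from $O=Y_1/N$ and repeat the Newton–Schulz step $O\leftarrow\frac32O-\frac12OO^\top O$. The singular values start in $[N^{-4},1]$. They grow geometrically until they reach $\frac12$, and then converge quadratically to $1$. After $O(\log N)$ steps, $\|O-\hat U\hat V^\top\|\le N^{-10}$.

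**Taking a diagonal in an eigenbasis.** Let $\Gamma$ be symmetric, with $\|\Gamma\|\le N^2$ and eigenvalues $\alpha_i$ that are at least $N^{-6}$ apart. Given a matrix $X_0$, set $\Omega_0=I+\mathrm iN^{-30}\Gamma$ and iterate

$$X_{j+1}=\tfrac12\big(X_j+\Omega_jX_j\Omega_j^*\big),\qquad \Omega_{j+1}=\Omega_j^2 .$$

Stop at the first $j$ with $P=2^j\ge N^{46}$. In the eigenbasis of $\Gamma$, entry $(i,l)$ of $X_0$ has then been multiplied by

$$\frac1P\sum_{p=0}^{P-1}z_{il}^{\,p},\qquad z_{il}=(1+\mathrm iN^{-30}\alpha_i)(1-\mathrm iN^{-30}\alpha_l).$$

We have $1\le|z_{il}|^P\le1+O(N^{-10})$. For $i=l$, the number $z_{ii}$ is real and positive, so the multiplier is $1+O(N^{-10})$. For $i\ne l$, we have $|z_{il}-1|\ge N^{-36}$, so the multiplier is $O(N^{-10})$. Thus $O(\log N)$ layers extract the diagonal part of $X_0$ in this basis, with error $O(N^{-10})\|X_0\|_F$.

**The scores.** Apply this routine to $\Gamma=Y_1Y_1^\top$ and $X_0=Y_2O^\top$, take the real part, and multiply by $O$ on the right. The result is $\hat M$, up to an error $O(N^{-9})$.

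Apply it again to $\Gamma=\mathrm{diag}(1,\dots,K)$ and $X_0=\hat M\hat M^\top$. The result is $\mathrm{diag}(\|\hat\mu_k\|^2)$, up to an error $O(N^{-8})$.

The last layer has two heads. One reads the label as value, $\hat M^\top$ as key and the input as query, and writes $\hat Mx$ to the query token. The other reads the diagonal register as value and the constant coordinate as key and query, and subtracts $\frac12\|\hat\mu_k\|^2$ from logit $k$. This defines $\mathsf{TF}_{K,d,S}$ and completes the proof. □

## E Proofs of Corollary 3.2, Proposition 3.3 and Corollary 3.4

**Corollary 3.2.** The architecture has depth $L=O(\log(dS))$ and $p=O(d^2L)$ weights. For a fixed task, the error event is decided by $K-1$ polynomial inequalities of degree at most $2\cdot3^L$ in the weights.

By Goldberg and Jerrum [1995], events decided by $j$ inequalities of degree $D$ in $p$ real parameters have VC dimension at most $2p\log_2(8eDj)$. Here this is $O(d^2\log^2(dS))$. The expected excess error of an empirical minimizer is $O(\sqrt{\mathrm{VC}/B})$, which is at most $\epsilon$. By Theorem 3.1(b) and averaging, some fixed $G$ has error at most $\epsilon$ on the given distribution. □

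**Proposition 3.3.** We have $2\,\mathcal C^\circ_\Lambda(S)=F(a(\sqrt S))^2$. By (5) and the Lipschitz property of $F$, it suffices to show that $\|(\xi_i)_{i>q}\|\le C\sqrt q/\gamma_0$.

By (5), for $i>q$ the numbers $\rho_i(S_0)$ and $\rho_i(S_1)$ all lie in one interval of length $C\sqrt K$. Clip to that interval. Since $Y(\gamma_1)-Y(\gamma_0)$ has rank $q$, Lemma A.1 and (3) give $\|\kappa(\rho(S_1))-\kappa(\rho(S_0))\|\le C\sqrt{qK}$. Divide by $h$. □

**Corollary 3.4.** The nonzero singular values satisfy $\lambda^2=K\Delta^2/q$, and $q(K^{2/q}-1)\asymp\log K$. The hypotheses therefore imply Assumption 2.3, together with

$$S^\star\to\infty,\qquad q/S^\star=o(\log K),\qquad S^\star\lambda^2=o(d).$$

For fixed $\alpha>0$ it follows that

$$\mathcal C^\circ_\Lambda(\alpha S^\star)=(1+o(1))\,\frac q2\log\big(1+\alpha(K^{2/q}-1)\big).$$

Because $K^{2/q}\le e^2$, the ratio of this to $\log K$ stays bounded away from $1$ for $\alpha\ne1$. It lies below $1$ for $\alpha<1$ and above $1$ for $\alpha>1$.

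Apply Proposition 3.3 and Theorem 3.1, with an arbitrarily small accuracy parameter. For the converse, take $S_0=\lfloor(1-\epsilon)S^\star\rfloor+1$ and $S_1=\lfloor(1-\epsilon/2)S^\star\rfloor$. For achievability, take $S_0=\lceil(1+\epsilon/2)S^\star\rceil$ and $S_1=S-1$. □

## F Proof of Theorem 3.5

**Part (a).** Assumption 2.3 holds because $\Delta^2\le4q$. For $i\le q$ we have $a_i(\gamma_0)^2\ge S_0/(1+S_0)$. Since $2\log2>1.3$, inequality (5) gives $\mathcal C_{\theta\Lambda_0}(S_0,2S_0)\ge1.3\log K$ when $S_0$ is a large constant. Apply Theorem 3.1(b).

**Part (b).** Use the same $M_0=U\Lambda_0V^\top$ and the same noise for all $\theta\in[0,2]$. Fix classes $k\ne l$, and put $\delta=M_0^\top(e_k-e_l)$.

The mask prevents the context tokens from depending on the query. After $\ell$ layers they have degree at most $3^\ell$ in $\theta$, and each layer acts linearly on the query token. The difference of logits $k$ and $l$ is therefore $\langle f(\theta),x\rangle+f_0(\theta)$, where $f$ is a vector polynomial of degree at most $D=3^L$.

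Put $\varrho(\theta)=|\langle f(\theta),\delta\rangle|/\|f(\theta)\|$, with $0/0=0$. Given $M_0$ and the context, this logit difference is Gaussian under either class. The two laws are within $\varrho(\theta)$ in total variation. So the accuracies on classes $k$ and $l$ sum to at most

$$1+\mathbb E\min(1,\varrho(\theta)).\tag{14}$$

We bound $\varrho$ at weak signal and then extrapolate.

*Weak signal.* We use a second-moment argument as in Banks et al. [2018]. Fix $\theta\le\theta_0=1/(3q\sqrt S)$, and put $X=\theta\sqrt S\,M_0$. Let $\mathcal R$ be the likelihood ratio of $Y=X+Z$ against pure noise, and let $\Sigma=\mathbb E[\delta\delta^\top\mid Y]$.

Since $f(\theta)$ is a function of the context, $\mathbb E[\varrho^2\mid\text{context}]\le\|\Sigma\|_F$. Also $\mathbb P(\mathcal R<u)\le u$. With primes denoting an independent copy,

$$\mathbb E\big[\|\Sigma\|_F^2;\ \mathcal R\ge u\big]\le\frac1u\,\mathbb E_{\rm noise}\|\mathcal R\Sigma\|_F^2=\frac1u\,\mathbb E\big[\langle\delta,\delta'\rangle^2e^{\langle X,X'\rangle}\big].$$

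By rotational invariance, $\mathbb E\langle\delta,\delta'\rangle^4\le3K^{-2}(\mathbb E\|\delta\|^4)^2\le Cq^4/K^2$. Next,

$$\langle X,X'\rangle\le\frac{\theta^2SK}2\sum_{i,j\le q}\big(\langle u_i,u_j'\rangle^2+\langle v_i,v_j'\rangle^2\big).$$

The right side is at most $\frac19$ times an average of variables distributed as $\omega_1^2$, with $\omega$ as in (4). The even moments of $\omega_1$ are at most the Gaussian ones, so Jensen's inequality gives $\mathbb Ee^{2\langle X,X'\rangle}\le2$. By the Cauchy–Schwarz inequality, $\mathbb E[\|\Sigma\|_F^2;\mathcal R\ge u]\le Cq^2/(uK)$. Taking $u=K^{-1/10}$,

$$\mathbb P\big(\varrho(\theta)>K^{-1/5}\big)\le K^{-1/10}+CqK^{-1/20}=o(1).$$

By Fubini's theorem, with probability $1-o(1)$ we have $\varrho\le K^{-1/5}$ on a subset of $[0,\theta_0]$ of measure at least $\theta_0/2$.

*Extrapolation.* The Remez inequality states that a polynomial $P$ of degree at most $D$ satisfies $\max_{[0,2]}|P|\le(8/|A|)^D\sup_A|P|$ for every $A\subset[0,2]$ of positive measure. Let $f_{\max}=\max_{[0,2]}\|f\|$. If $f_{\max}=0$, then $\varrho$ vanishes, so assume $f_{\max}>0$.

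Applying the inequality to $\langle f,\delta\rangle$ on the set above gives

$$\max_{[0,2]}|\langle f,\delta\rangle|\le(16/\theta_0)^DK^{-1/5}f_{\max}.$$

Now apply it to $\langle f,v\rangle$, for a unit vector $v$ with $\max_{[0,2]}\langle f,v\rangle=f_{\max}$. This shows that $\|f\|>80^{-D}f_{\max}$ outside a set of measure at most $1/10$. Outside that set,

$$\varrho\le(3840\,q\sqrt S)^DK^{-1/5}.$$

If this bound were at most $1/10$, averaging (14) over $\theta\in[1,2]$ and over pairs of classes would give accuracy at most $0.6+o(1)<2/3$. Hence $(3840\,q\sqrt S)^D>K^{1/5}/10$. Taking logarithms gives $3^L\log(S\log K)\ge c\log K$, which is the claim. □
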